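# Fractional semilinear optimal control with smooth data and vanishing regularization: sharp regularity for $s\le\frac12$ and loss of bounded variation for $s>\frac12$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study box-constrained optimal control of a semilinear equation for the integral fractional Laplacian $(-\Delta)^s$ on a bounded Lipschitz domain, with regularization parameter $\alpha\in[0,1]$. The data are smooth and the cost is strongly convex in the state. Nothing is assumed about the active sets. For $s\le\frac12$, all stationary controls are bounded in $H^{1/2-\epsilon}$ and in $BV_{\rm loc}$, uniformly in $\alpha$, and the exponent $\frac12$ cannot be increased. For every $s>\frac12$ the $BV$ bound is false, but a uniform $H^\theta$ bound holds with a nonexplicit $\theta>0$. Under quadratic growth in the state, which is automatic for linear state equations, we deduce regularization error estimates. For $\frac14<s\le\frac12$ the control error is $O(\alpha^{1/(8s)-\epsilon})$, and the exponent $1/(8s)$ is optimal. For linear–quadratic problems on polytopes with $s\le\frac12$, we also obtain an explicit finite element rate for the unregularized control.

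**Key words.** optimal control, integral fractional Laplacian, bang-bang and singular controls, Kato inequality, regularity estimates, Tikhonov regularization.

**AMS subject classifications.** 35R11, 49K20, 49N60, 65J20, 65N30.

## 1. Introduction

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded Lipschitz domain, and let $s\in(0,1)$ and $\alpha\in[0,1]$. We consider the minimization of
$$J_\alpha(u,z)=\int_\Omega L(x,u(x))\,dx+\frac\alpha2\int_\Omega|z(x)|^2dx \tag{1.1}$$
subject to
$$(-\Delta)^su+a(\cdot,u)=z\ \text{ in }\Omega,\qquad u=0\ \text{ in }\Omega^c,\qquad \mathfrak a\le z\le\mathfrak b\ \text{ a.e. in }\Omega. \tag{1.2}$$
Here $\mathfrak a<\mathfrak b$ are real numbers. The functions $a$ and $L$ are smooth, $a$ is nondecreasing in $u$, and $L$ is strongly convex in $u$; see section 2.3. We ask how regular the optimal control remains as $\alpha\downarrow0$.

For fixed $\alpha>0$, this problem was analyzed in [10] in the linear–quadratic case and by Otárola [19, 20] in the semilinear case. The paper [20], which treats Lipschitz polytopes, is our starting point. There the control inherits its regularity from the adjoint state through $z=\Pi_{[\mathfrak a,\mathfrak b]}(-p/\alpha)$, where $\Pi_{[\mathfrak a,\mathfrak b]}$ is the pointwise projection. The resulting bounds degenerate as $\alpha\downarrow0$.

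For local operators, the available rates for the control in this limit rest on hypotheses about the unknown solution. Typical ones are the measure condition $|\{|p|\le t\}|\le Ct^\kappa$, a source condition, a combination of the two, or a growth condition that forces the control to be bang-bang [9, 11, 15, 21, 24]. We use none of these. Our contributions are the following.

1. *Sharp regularity for $s\le\frac12$.* All stationary controls are bounded in $H^{1/2-\epsilon}(\Omega)$ and in $BV_{\rm loc}(\Omega)$, uniformly in $\alpha\in[0,1]$ (Theorem 4.3). No second order condition and no exterior ball condition is needed. No exponent above $\frac12$ is possible (Proposition 5.3).

2. *The threshold $s=\frac12$.* For every $s>\frac12$ there is a linear–quadratic problem satisfying our assumptions whose optimal control is not in $BV_{\rm loc}$ (Theorem 4.5). A uniform $H^\theta$ bound still holds for some $\theta>0$ (Theorem 4.4). It follows from a Kato-type inequality in $L^\gamma$, $\gamma<1$, for $(-\Delta)^\sigma$ with $1<\sigma<2$ (Theorem 3.2).

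3. *Error estimates.* Under quadratic growth in the state, we bound the regularization error (Theorem 5.1). Up to an arbitrarily small loss in the exponent, the state rate is optimal for $s\le\frac12$ and the control rate is optimal for $\frac14<s\le\frac12$. Corollary 5.4 gives a finite element rate, not claimed to be optimal, for linear–quadratic problems with $s\le\frac12$.

Eliminating the state gives, locally and up to lower order terms, a monotone equation for $p$ with leading operator $(-\Delta)^{2s}$. For $\alpha=0$ this is a two-phase obstacle problem, which was studied for orders below two in [3]. If $2s\le1$, the $L^1$ methods of Kato and of Brezis and Strauss [6, 16] apply; see [2] for $L^1$ estimates for related equations on $\mathbb R^n$. They give an interior bound whose constant blows up at $\partial\Omega$. The main step is to reduce that blow-up to an arbitrarily small power. We do so by counting, scale by scale, the balls in which the control can switch, using polynomial approximation in the manner of Yomdin [26].

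## 2. Notation and preliminaries

The relation $\mathsf a\lesssim\mathsf b$ means $\mathsf a\le C\mathsf b$. The constant may depend on the data and on fixed exponents and cutoff functions. It never depends on $\alpha$, the stationary point, a radius, an increment, or a mesh size.

We set $d(x)=\operatorname{dist}(x,\Omega^c)$ and $\delta_hv=v(\cdot+h)-v$. Balls $B_r$ are centered at the origin unless a center is shown. Controls, states, and adjoint states are extended by zero to $\mathbb R^n$.

### 2.1. Function spaces

We write $H^{t,\mathfrak r}$ for the Bessel potential spaces, $H^t=H^{t,2}$, and $W^{s,1}$ for the Slobodeckij space. These are spaces over $\mathbb R^n$ unless a set is shown. The space $\tilde H^s(\Omega)$ consists of the functions in $H^s$ that vanish outside $\Omega$.

### 2.2. The fractional Laplace operator

Let $A=(-\Delta)^s$ be the operator on $\mathbb R^n$ with symbol $|\xi|^{2s}$. Its kernel off the diagonal is $-C(n,s)|x-y|^{-n-2s}$, and it acts on bounded functions in the sense of distributions. We write $[A,f]v=A(fv)-fAv$. The Riesz potential of order $2s$ is denoted by $I$. If $f$ is bounded and compactly supported, then $If$ is bounded and $AIf=f$.

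**Lemma 2.1** (interior regularity). *Let $B$ be a ball, $\chi\in C_0^\infty(B)$, $t\ge0$, and $1<\mathfrak r<\infty$. Suppose that $v\in L^\infty(\mathbb R^n)$ and $Av\in H^{t,\mathfrak r}_{\rm loc}(B)$. Then $\chi v\in H^{t+2s,\mathfrak r}$ and $[A,\chi]v\in H^{t+1,\mathfrak r}$. For $\theta\in[0,1]$ and small $|h|$,*
$$\|[A,\chi]\delta_hv\|_{H^{t+1-\theta,\mathfrak r}}\lesssim|h|^\theta .$$
*All bounds are linear in the sum of $\|v\|_{L^\infty}$ and a local $H^{t,\mathfrak r}$ norm of $Av$.*

*Proof.* Cut off the kernel smoothly near the diagonal to write $A=A_0+A_1$. The operator $A_0$ is a properly supported elliptic pseudodifferential operator of order $2s$. The operator $A_1$ is convolution with a smooth function whose derivatives are all integrable, so it is smoothing. The assertions follow from local elliptic regularity for $A_0$, from the fact that $[A_0,\chi]$ has order $2s-1$ (see [23]), and from $\|\delta_hf\|_{H^{t-\theta,\mathfrak r}}\lesssim|h|^\theta\|f\|_{H^{t,\mathfrak r}}$. ∎

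Let $X=\{v\in L^\infty(\mathbb R^n):Av\in L^\infty(\mathbb R^n)\}$, with its graph norm. Fix $t_0$ with $s<t_0<\min\{2s,1\}$. Then $X\hookrightarrow C^{t_0}$ [22, Proposition 2.9]. By Lemma 2.1, if $v$ is bounded and $Av\in L^\infty(B)$, then $\chi v\in X$. Compactly supported elements of $X$ belong to every $H^{2s,\mathfrak r}$.

**Lemma 2.2** (products and compositions). *The space $X$ is stable under composition with smooth functions of several variables, with bounds on bounded sets. For $f,v\in X$,*
$$\|[A,f]v\|_{L^1}\lesssim\|f\|_X\|v\|_{W^{s,1}},\qquad \|[A,f]v\|_{L^\infty}\lesssim\|f\|_X\|v\|_{C^s}.$$

*Proof.* We have
$$AF(U)=DF(U)AU-C(n,s)\int\frac{\delta_\xi[F(U)]-DF(U)\delta_\xi U}{|\xi|^{n+2s}}\,d\xi,\qquad [A,f]v=vAf-C(n,s)\int\frac{\delta_\xi f\,\delta_\xi v}{|\xi|^{n+2s}}\,d\xi .$$
These identities hold for smooth functions and extend to $X$ by mollification. The first numerator is $O(\min\{|\xi|,1\}^{2t_0})$, and $|\delta_\xi f|\lesssim\|f\|_X\min\{|\xi|,1\}^{t_0}$. Since $t_0>s$, the claims follow. ∎

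The next result of Borthagaray and Nochetto [5] is used only in sections 5.2 and 5.3.

**Proposition 2.3** (Sobolev regularity). *Let $0\le\theta<\frac12$. If $v\in\tilde H^s(\Omega)$ solves $Av=f$ in $\Omega$, then $\|v\|_{H^{s+\theta}(\mathbb R^n)}\lesssim\|f\|_{H^{-s+\theta}(\Omega)}$.*

### 2.3. Assumptions

Throughout the paper, $a,L\in C^\infty(\Omega\times\mathbb R)$ satisfy the following conditions.

* **(A)** $\partial_ua\ge0$.
* **(B)** $\partial_u^2L\ge c_0$ for some $c_0>0$.
* **(C)** For all $j,k\ge0$ and $\mathfrak m>0$, we have $|D_x^j\partial_u^ka|+|D_x^j\partial_u^kL|\le C_{j,k,\mathfrak m}\,d(x)^{-j}$ whenever $x\in\Omega$ and $|u|\le\mathfrak m$.

The tracking integrand $L=\frac12(u-u_d)^2$ is admissible if $|D^ju_d|\lesssim d^{-j}$ for all $j\ge0$, and in particular if $u_d\in C^\infty(\bar\Omega)$. Some smoothness of the target is necessary: for $\alpha=0$, every admissible control is optimal when its own state is the target.

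## 3. Kato inequalities

In this section $\Lambda=(-\Delta)^\sigma$. We will apply the results with $\sigma=2s$.

### 3.1. The case $\sigma\le1$

The following fact is classical [6, 16].

**Lemma 3.1** (Kato inequality). *Let $0<\sigma\le1$. Let $w\in H^{2\sigma}$ and $S\in L^\infty$ have compact support, with $|S|\le1$ and $Sw=|w|$. Then $\int S\,\Lambda w\ge0$.*

*Proof.* The operator $e^{-t\Lambda}$ is convolution with a probability density. Hence $\int S(w-e^{-t\Lambda}w)\ge\|w\|_{L^1}-\|e^{-t\Lambda}w\|_{L^1}\ge0$. Divide by $t$ and let $t\downarrow0$. ∎

### 3.2. The case $1<\sigma<2$

Here the maximum principle is unavailable. The following substitute is used only for Theorem 4.4. Its form is modeled on Lin's $W^{2,\epsilon}$ estimate [17].

**Theorem 3.2** (Kato inequality in $L^\gamma$). *Let $1<\sigma<2$. There are $\gamma\in(0,1)$ and $C$, depending only on $n$ and $\sigma$, with the following property. If $w\in H^{2\sigma}(\mathbb R^n)$ vanishes outside a cube $Q_0$ and $w\Lambda w\le\lambda|w|$ a.e. for some $\lambda>0$, then*
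$$\int_{Q_0}|\Lambda w|^\gamma\le C\lambda^\gamma|Q_0|.$$

We first construct a test function to replace $\operatorname{sign}w$. The construction is a variant of the smooth truncation of potentials due to Maz'ya and Adams [1, section 3.3]. Inequality (3.1) is a difference version of an inequality of Lions and Villani [18].

**Lemma 3.3** (a test function). *For nonzero $W\in H^\sigma$ there is a positive function $V\ge|W|$ such that $\Psi=W^3/V^2$ satisfies $\|\Psi\|_{H^\sigma}+\|V\|_{L^2}\lesssim\|W\|_{H^\sigma}$.*

*Proof.* Let $\Delta_h^2f=f(\cdot+h)-2f+f(\cdot-h)$. We claim that
$$\|\delta_hv\|_{L^4}^2\lesssim\|\Delta_h^2(v^2)\|_{L^2}\qquad\text{for }0\le v\in L^4. \tag{3.1}$$
Put $\xi=\delta_hv$, $\zeta=\xi(\cdot-h)$, and $D=\Delta_h^2(v^2)=2v(\xi-\zeta)+\xi^2+\zeta^2$. A translation gives $2\int v(\xi^3-\zeta^3)=-\int(\xi^4+\zeta^4)$, and hence
$$\int D(\xi^2+\xi\zeta+\zeta^2)=\int\xi\zeta(\xi+\zeta)^2. \tag{3.2}$$
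We also have, pointwise,
$$(\xi^2+\zeta^2)^2\le16\,\xi\zeta(\xi+\zeta)^2+C|D|(\xi^2+\zeta^2). \tag{3.3}$$
To check this, we may assume by symmetry that $\zeta=t\xi$ with $|t|\le1$. If $t\ge\frac14$, the first term on the right suffices. If $t<\frac14$, write $D=(\xi-\zeta)(2v+\xi)+\zeta(\xi+\zeta)$. Since $2v+\xi\ge|\xi|$, we obtain $|D|\ge\frac7{16}\xi^2$, which gives (3.3). Now (3.1) follows from (3.2), (3.3), and the Cauchy–Schwarz inequality.

Write $W=G_\sigma*f$, where $G_\sigma>0$ is the Bessel kernel and $f\in L^2$. Set $V_\pm=G_\sigma*f_\pm$ and $V=V_++V_-$. Then $\Psi=F(V_+,V_-)$, where $F(t)=(t_1-t_2)^3/(t_1+t_2)^2$. On the closed quadrant minus the origin, $|DF|\lesssim1$ and $|D^2F(t)|\lesssim|t|^{-1}$. Thus
$$|F(t')-F(t)-DF(t)(t'-t)|\lesssim\frac{|t'-t|^2}{|t|+|t'|}\lesssim\sum_i\Big(\sqrt{t_i'}-\sqrt{t_i}\Big)^2 .$$
With (3.1), this gives $\|\Delta_h^2\Psi\|_{L^2}\lesssim\sum_\pm\|\Delta_h^2V_\pm\|_{L^2}$. Since $|\Psi|\le V$, the characterization of $H^\sigma$ by second differences completes the proof. ∎

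*Proof of Theorem 3.2.* We may take $\lambda=1$ and $|Q_0|=1$. Let $\mathsf N=n+2\sigma$. For a cube $Q$ with center $x_Q$ and side $\ell_Q$, define
$$T(Q)=1+\int\frac{|w(y)|\,dy}{(\ell_Q+|y-x_Q|)^{\mathsf N}},\qquad w_Q(x)=\frac{w(x_Q+\ell_Qx)}{\ell_Q^{2\sigma}T(Q)}.$$
Then $w_Q\Lambda w_Q\le|w_Q|$, and
$$T(Q')\lesssim(\ell_Q/\ell_{Q'})^{\mathsf N}\,T(Q)\qquad\text{if }Q'\subset Q. \tag{3.4}$$
Moreover $\|w\|_{L^1}^2\lesssim\int w\Lambda w\le\|w\|_{L^1}$, so $T(Q_0)\lesssim1$.

*Step 1: an energy bound.* Let $U$ be the unit cube centered at the origin. Take cutoffs $0\le\chi,\tilde\chi\le1$ with $\chi=1$ on $U$ and $\tilde\chi=1$ near $\operatorname{supp}\chi$. We claim that $v=w_Q$ satisfies
$$\|\chi v\|_{H^\sigma}+\|\tilde\chi v\|_{H^\sigma}\lesssim1. \tag{3.5}$$
Put $\mathcal T(x)=1+\int|v(y)|(1+|y-x|)^{-\mathsf N}dy$, so that $\mathcal T(0)\le2$. Test the identity
$$\Lambda(\chi v)=\chi\Lambda v+[\Lambda,\chi](\tilde\chi v)-\chi\Lambda((1-\tilde\chi)v)$$
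with $\chi v$. The first term is controlled by $v\Lambda v\le|v|$, the commutator has order $2\sigma-1$, and the last term is pointwise $O(\mathcal T(0))$. By interpolation,
$$\|\chi v\|_{H^\sigma}\le C\|\tilde\chi v\|_{H^{\sigma-1}}+C\mathcal T(0)\le\epsilon\|\tilde\chi v\|_{H^\sigma}+C_\epsilon\mathcal T(0).$$
The same holds for all translates of the cutoffs. The number $S=\sup_x\|\chi(\cdot-x)v\|_{H^\sigma}/\mathcal T(x)$ is finite, and a partition of unity gives $\|\tilde\chi(\cdot-x)v\|_{H^\sigma}\lesssim S\,\mathcal T(x)$. Therefore $S\le C\epsilon S+C_\epsilon$, which proves (3.5).

*Step 2: cubes that carry mass.* Suppose that $\ell_Q^{-\mathsf N}\int_Q|w|\ge T(Q)/K$. We construct disjoint dyadic subcubes $Q'$ of $Q$ such that
$$\sum|Q'|\le(1-c)|Q|,\qquad\sum|Q'|\Big(\frac{\ell_Q}{\ell_{Q'}}\Big)^{1/2}\le C|Q|,\qquad\int_{Q\setminus\bigcup Q'}|\Lambda w|\le C\,T(Q)|Q|. \tag{3.6}$$
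Here $c,C>0$ depend on $K$.

Let $v=w_Q$, and apply Lemma 3.3 to $W=\chi v$. Where $\Psi\ne0$, it has the sign of $v$. Hence $|\Psi\Lambda v|\le2|\Psi|-\Psi\Lambda v$. Splitting $v=\tilde\chi v+(1-\tilde\chi)v$ and using (3.5), we obtain
$$\int|\Psi||\Lambda v|\lesssim1.$$
Hölder's inequality gives $K^{-1}\le\int_U|W|\le(\int_U|\Psi|)^{1/3}(\int_UV)^{2/3}$. So $\int_U|\Psi|\ge3t_1$ for some $t_1=t_1(K)>0$.

For $t\in(t_1,2t_1)$, select the maximal dyadic subcubes of $U$ on which the mean of $|\Psi|$ is less than $t$. On the rest of $U$ we have $|\Psi|\ge t$ a.e., which gives the third bound in (3.6). The integral of $|\Psi|$ over that set is at least $t_1$. Since $\|\Psi\|_{L^2}\lesssim1$, the first bound follows.

Let $E_k$ denote averaging over dyadic cubes of side $2^{-k}$. The selected cubes of that size lie in $\{E_k|\Psi|<t\le E_{k-1}|\Psi|\}$. The measure of this set, integrated in $t$, is at most
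$$\|E_k|\Psi|-E_{k-1}|\Psi|\|_{L^1(U)}\lesssim2^{-k}\|\Psi\|_{H^1}.$$
Multiply by $2^{k/2}$ and sum over $k$. For some $t$, the second bound in (3.6) holds.

*Step 3: arbitrary cubes.* Fix $Q$ and write $T=T(Q)$. Let $\{R\}$ be the maximal dyadic cubes in $Q$ with $\ell_R^{-\mathsf N}\int_R|w|>T$. Then $\int_R|w|\lesssim T\ell_R^{\mathsf N}$, and $w=0$ a.e. in $Z=Q\setminus\bigcup R$. Consider the Marcinkiewicz-type function
$$\mathfrak M(x)=\Big(\frac{\ell_Q}{\operatorname{dist}(x,\partial Q)}\Big)^{\mathsf N}+\sum_{R\not\ni x}\Big(\frac{\ell_R}{\operatorname{dist}(x,R)}\Big)^{\mathsf N}.$$
With $\gamma_0=1/(2\mathsf N)$, we have $\int_Q\mathfrak M^{\gamma_0}\lesssim|Q|$. Indeed, the terms with $x\notin3R$ have total integral $O(|Q|)$. For the others, use the subadditivity of $t\mapsto t^{\gamma_0}$ and the local integrability of $\operatorname{dist}^{-1/2}$.

For $x\in R$ we have $T(R)\lesssim T\mathfrak M(x)$. For a.e. $x\in Z$ we have
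$$|\Lambda w(x)|\lesssim\int|w(y)||x-y|^{-\mathsf N}dy\lesssim T\mathfrak M(x).$$
The first inequality follows by mollification, since a standard mollifier satisfies $|\Lambda\varphi_r(y)|\lesssim|y|^{-\mathsf N}$ uniformly in $r$. Consequently,
$$\sum|R|\,T(R)^{\gamma_0}+\int_Z|\Lambda w|^{\gamma_0}\le C_1T^{\gamma_0}|Q|.$$

Set $K=(2C_1)^{1/\gamma_0}$. The cubes $R$ with $T(R)>KT$ occupy at most half of $Q$, and we call them children of $Q$. Step 2 applies to every other $R$, and the subcubes it produces are also called children of $Q$. By (3.4) and (3.6), the children $Q'$ satisfy
$$\sum|Q'|\le(1-\tfrac c2)|Q|,\qquad\sum|Q'|\,T(Q')^{\gamma_0}+\int_{Q\setminus\bigcup Q'}|\Lambda w|^{\gamma_0}\le C_2T^{\gamma_0}|Q|.$$

*Step 4: iteration.* Choose $\theta\in(0,1)$ with $\omega=(1-\frac c2)^{1-\theta}C_2^\theta<1$, and put $\gamma=\theta\gamma_0$. By Hölder's inequality,
$$\sum|Q'|\,T(Q')^\gamma\le\omega\,|Q|\,T(Q)^\gamma,\qquad\int_{Q\setminus\bigcup Q'}|\Lambda w|^\gamma\lesssim|Q|\,T(Q)^\gamma.$$
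Start from $Q_0$ and iterate. The total measure of the $k$th generation tends to zero, so $\int_{Q_0}|\Lambda w|^\gamma\lesssim\sum_k\omega^k$. ∎

## 4. Fractional semilinear PDE-constrained optimization

### 4.1. First order optimality conditions

Let $\mathbb Z_{ad}=\{z\in L^2(\Omega):\mathfrak a\le z\le\mathfrak b\}$. Each $z\in\mathbb Z_{ad}$ has a unique state $u=\mathcal Sz$ and a unique adjoint state $p$ in $\tilde H^s(\Omega)\cap L^\infty(\Omega)$. They solve
$$Au+a(\cdot,u)=z,\qquad Ap+\partial_ua(\cdot,u)\,p=\partial_uL(\cdot,u)\qquad\text{in }\Omega. \tag{4.1}$$
Moreover $|z|,|u|,|p|\le M$, with $M$ depending only on the data [20, Theorem 3.1]. Put $j_\alpha(z)=J_\alpha(\mathcal Sz,z)$.

We call $z$ *stationary* for $\alpha$ if
$$(p+\alpha z,z'-z)_{L^2(\Omega)}\ge0\qquad\forall z'\in\mathbb Z_{ad}. \tag{4.2}$$
Since $j_\alpha'(z)=p+\alpha z$ [19], every local minimizer is stationary. The pointwise form of (4.2) implies, for $x,y\in\Omega$ outside a null set,
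$$(p(x)-p(y))(z(x)-z(y))\le-\alpha|z(x)-z(y)|^2, \tag{4.3}$$
$$z(x)=\mathfrak a\ \text{ if }p(x)>M\alpha,\qquad z(x)=\mathfrak b\ \text{ if }p(x)<-M\alpha. \tag{4.4}$$

### 4.2. Local estimates

Let $z$ be stationary. Fix $x_0\in\Omega$ and $0<r\le\min\{1,d(x_0)/6\}$. Set $\tau=r^{2s}$ and $\tilde v(x)=v(x_0+rx)$, and rescale the first argument of $a$ and $L$ in the same way.

**Lemma 4.1** (smooth and rough parts). *There are $y,q\in L^\infty(\mathbb R^n)$ and smooth functions $\phi,\psi,F_1,F_2$ such that, in $B_2$,*
$$\tilde u=\phi+\tau y,\qquad\tilde p=\psi+\tau^2q,\qquad Ay=\tilde z+F_1(\cdot,y),\qquad Aq=F_2(\cdot,y,q).$$
*As a function of its three arguments, $F_2$ satisfies*
$$\partial_yF_2(x,y,q)=\partial_u^2\tilde L(x,\phi+\tau y)-\partial_u^2\tilde a(x,\phi+\tau y)\,(\psi+\tau^2q). \tag{4.5}$$
*The $L^\infty$ norms of $y,q$, the $C^k(\bar B_2)$ norms of $\phi,\psi$, and the $C^k$ norms of $F_1,F_2$ for $x\in\bar B_2$ and bounded $y,q$ are bounded independently of $x_0$, $r$, $\alpha$, and $z$.*

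*Proof.* Let $G(x,u,p)=\partial_u\tilde L(x,u)-\partial_u\tilde a(x,u)p$. By (C), the derivatives of $\tilde a$ and $G$ are uniformly bounded for $x\in B_5$ and bounded $u,p$. In $B_5$,
$$A\tilde u=\tau(\tilde z-\tilde a(\cdot,\tilde u)),\qquad A\tilde p=\tau G(\cdot,\tilde u,\tilde p).$$
Define
$$y=I\big(1_{B_5}(\tilde z-\tilde a(\cdot,\tilde u))\big),\qquad y_1=I\big(1_{B_5}G(\cdot,\tilde u,\tilde p)\big).$$
The functions $\phi=\tilde u-\tau y$ and $\phi_1=\tilde p-\tau y_1$ are bounded on $\mathbb R^n$ and satisfy $A\phi=A\phi_1=0$ in $B_5$. By Lemma 2.1, they are uniformly smooth on $\bar B_4$.

The function $f=\tau^{-1}[G(\cdot,\tilde u,\tilde p)-G(\cdot,\phi,\phi_1)]$ is uniformly bounded on $B_4$. Set $q=I(1_{B_4}f)$ and $\phi_2=y_1-\tau q$. Then $\phi_2$ is bounded and $A\phi_2=G(\cdot,\phi,\phi_1)$ in $B_4$, so $\phi_2$ is uniformly smooth on $\bar B_3$.

The assertions hold with $\psi=\phi_1+\tau\phi_2$, $F_1(x,y)=-\tilde a(x,\phi+\tau y)$, and
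$$F_2(x,y,q)=\tau^{-1}\big[G(x,\phi+\tau y,\phi_1+\tau\phi_2+\tau^2q)-G(x,\phi,\phi_1)\big].$$
The bounds on $F_2$ follow by writing the bracket as an integral along a segment. ∎

We call $\psi$ the *smooth part of $p$ at $(x_0,r)$*.

**Proposition 4.2** (local estimates). *There is $r_0\in(0,1)$, depending only on the data, such that the following holds for $|h|\le r\le\min\{r_0,d(x_0)/6\}$. If $s\le\frac12$, then*
$$\int_{B_{r/2}(x_0)}|\delta_hz|\lesssim|h|\,r^{n-1}\Big(1+\frac{\|\psi\|_{C^3(B_2)}}{r^{4s}+\alpha}\Big). \tag{4.6}$$
*If $s>\frac12$, then, with $\beta=t_0-s$ and $\gamma$ from Theorem 3.2 for $\sigma=2s$,*
$$\int_{B_{r/2}(x_0)}|\delta_hz|\lesssim r^n\big(r^{-4s-\beta}|h|^\beta\big)^\gamma. \tag{4.7}$$

*Proof.* We work in the rescaled variables and write $h$ for $h/r$. Since $z$ is bounded, we may assume $|h|\le h_0$ for a small fixed $h_0$. Let $\Lambda=A^2$. Take $\chi\in C_0^\infty(B_1)$ with $0\le\chi\le1$ and $\chi=1$ on $B_{1/2}$. Define
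$$m=\chi\delta_h\tilde z,\qquad V=\chi\delta_hy,\qquad W=\chi\delta_hq,\qquad P=\tau^{-2}\chi\delta_h\psi,\qquad w=W+P.$$
Since $w=\tau^{-2}\chi\delta_h\tilde p$, inequality (4.3) gives
$$wm\le0,\qquad\alpha|m|\le\tau^2|w|. \tag{4.8}$$

*Step 1: the equation for $w$.* Locally in $B_2$, the functions $y$ and $q$ belong to $X$, and by Lemma 2.2 so does $F_2(\cdot,y,q)$. Thus Lemma 2.1 applies to $y$ with $t=0$ and to $q$ with $t=2s$. In particular, $w\in H^{4s}$.

Integration along segments gives
$$\delta_h[F_1(\cdot,y)]=b\,\delta_hy+h\cdot b_1,\qquad\delta_h[F_2(\cdot,y,q)]=H\delta_hy+c\,\delta_hq+h\cdot c_1,$$
where the coefficients are averages of partial derivatives of $F_1$ and $F_2$. We multiply the coefficients by a fixed cutoff equal to one on $B_1$. By Lemma 2.2, they are then bounded in $X$. On $\mathbb R^n$,
$$AV=m+bV+g_1,\qquad AW=HV+cW+g_2, \tag{4.9}$$
with $g_1=\chi\,h\cdot b_1+[A,\chi]\delta_hy$ and $g_2=\chi\,h\cdot c_1+[A,\chi]\delta_hq$. Use Lemma 2.1 first with $\theta=1$, $\mathfrak r=2$, and then with $\theta=\frac12$, $\mathfrak r>2n$. This yields
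$$\|g_1\|_{L^2}+\|g_2\|_{H^{2s}}\lesssim|h|,\qquad\|g_1\|_{L^\infty}+\|g_2\|_X\lesssim|h|^{1/2}. \tag{4.10}$$
Applying $A$ to the second equation in (4.9), we find
$$\Lambda w=Hm+g+\Lambda P,\qquad g=H(bV+g_1)+[A,H]V+cAW+[A,c]W+Ag_2. \tag{4.11}$$

*Step 2: the sign of $H$.* Suppose that $\alpha\le\tau^2$. If $m(x)\ne0$, then (4.4) gives
$$|\tilde p(x)|\le M\alpha+|\delta_h\tilde p(x)|\lesssim\tau^2+|h|.$$
The last factor in (4.5) is then $O(\tau^2+|h|)$ along the whole segment that defines $H(x)$. By (B), for $r_0$ and $h_0$ small,
$$H\ge c_0/2\qquad\text{a.e. on }\{m\ne0\}. \tag{4.12}$$

*Step 3: the case $s\le\frac12$.* For $v\in X$ supported in $\bar B_1$ and every $\epsilon>0$,
$$\|v\|_{W^{s,1}}\le\epsilon\|Av\|_{L^1(B_2)}+C_\epsilon\|v\|_{H^{-n}}.$$
This is Ehrling's lemma. Indeed, $\|Av\|_{L^1(B_2^c)}\lesssim\|v\|_{L^1}$, and $\|v\|_{L^1}+\|Av\|_{L^1}$ controls the norm of $B^{2s}_{1,\infty}$. For functions with fixed compact support, that space embeds compactly in $W^{s,1}$.

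Put $N=\|V\|_{W^{s,1}}+\|W\|_{W^{s,1}}$. Since $y$ and $q$ are bounded, $V$ and $W$ are $O(|h|)$ in $H^{-1}$. Together with (4.9) and (4.10), this gives
$$N\le\epsilon\|m\|_{L^1}+C_\epsilon|h|\qquad\text{for every }\epsilon>0. \tag{4.13}$$
Lemma 2.2, (4.9), and (4.10) give $\|g\|_{L^1(B_1)}\lesssim N+|h|$. Since $4s\le2$, we also have
$$\|P\|_{L^1}+\|\Lambda P\|_{L^1(B_1)}\lesssim\|P\|_{H^2}\lesssim|h|\,\tau^{-2}\|\psi\|_{C^3(B_2)}.$$

Let $\alpha\le\tau^2$. Define $S=\operatorname{sign}w$ where $w\ne0$, and $S=-\operatorname{sign}m$ where $w=0$. By (4.8), $Sm=-|m|$. Lemma 3.1, (4.11), and (4.12) yield
$$\tfrac{c_0}2\|m\|_{L^1}\le\|g+\Lambda P\|_{L^1(B_1)}\lesssim N+|h|+|h|\,\tau^{-2}\|\psi\|_{C^3(B_2)}.$$
If instead $\alpha>\tau^2$, then (4.8) directly gives $\|m\|_{L^1}\lesssim N+|h|\,\alpha^{-1}\|\psi\|_{C^3(B_2)}$. In both cases (4.13) absorbs $N$, and (4.6) follows.

*Step 4: the case $s>\frac12$.* Now $\beta<\frac12$. Since $y,q\in C^{t_0}$ locally, $\|V\|_{C^s}+\|W\|_{C^s}\lesssim|h|^\beta$. Lemma 2.2, (4.9), and (4.10) give
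$$\|w\|_{L^\infty}+\|g+\Lambda P\|_{L^\infty}\le\lambda:=C\tau^{-2}|h|^\beta.$$
If $\alpha>\tau^2$, then $|m|\le\lambda$ by (4.8). If $\alpha\le\tau^2$, then (4.8), (4.11), and (4.12) give $w\Lambda w\le\lambda|w|$ and $|m|\lesssim|\Lambda w|+\lambda$, so Theorem 3.2 applies. In both cases $\int|m|^\gamma\lesssim\lambda^\gamma$. As $|m|\le2M$, this proves (4.7). ∎

### 4.3. Regularity estimates

Near $\partial\Omega$, the available bound for the last factor in (4.6) is only $O(r^{-4s})$. To remove this loss, we use (4.6) only on balls where $p$ is small, and we count the other balls on which $z$ may vary.

We need the following theorem of Wongkew [25]. If $Z$ is the zero set of a nonzero polynomial of degree at most $k$, $B$ is a ball of radius $R$, and $\rho\le R$, then
$$|\{x:\operatorname{dist}(x,Z\cap B)<\rho\}|\le C(n,k)\,\rho R^{n-1}. \tag{4.14}$$

**Theorem 4.3** (regularity for $s\le\frac12$). *Let $0<s\le\frac12$, let $\Omega$ be a bounded Lipschitz domain, and assume* (A)–(C). *Let $z$ be stationary for some $\alpha\in[0,1]$. For every $\epsilon\in(0,\frac12)$ and every open $\Omega'\Subset\Omega$,*
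$$\|\delta_hz\|_{L^1(\mathbb R^n)}\le C_\epsilon|h|^{1-\epsilon},\qquad\|z\|_{H^{1/2-\epsilon}(\mathbb R^n)}\le C_\epsilon,\qquad\|z\|_{BV(\Omega')}\le C_{\Omega'}.$$
*The constants are independent of $\alpha$, $z$, and $h$.*

*Proof.* The $BV$ bound follows from (4.6) with a fixed radius. The second bound follows from the first, because $\|\delta_hz\|_{L^2}^2\le2M\|\delta_hz\|_{L^1}$. It remains to prove the first bound for small $|h|$.

Fix $\eta\in(0,\frac12)$ and put $\rho=|h|^\eta$. For $|h|\le r\le r_0$, define
$$\Phi(r)=\sup_{d(x_0)\ge6r}\ \frac1{|h|\,r^{n-1}}\int_{B_{r/2}(x_0)}|\delta_hz|.$$
We claim that, with a constant depending on $\eta$,
$$\Phi(r)\lesssim|h|^{-\eta^2}\Phi(\rho r)+|h|^{-4\eta}\qquad\text{for }|h|/\rho\le r\le r_0. \tag{4.15}$$

Rescale at $(x_0,r)$ and let $\psi$ be the smooth part of $p$. Lemma 4.1 gives $|\tilde p-\psi|\le C_0r^{4s}$ on $B_2$, where we take $C_0\ge1$. Set
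$$\lambda=C_0r^{4s}+M\alpha,\qquad\text{so that}\qquad|h|^2\le\lambda\lesssim1.$$
Choose a maximal $\rho/2$-separated set $\{x_i\}\subset B_{1/2}$. It has $O(\rho^{-n})$ points, and the balls $B_{\rho/2}(x_i)$ cover $B_{1/2}$. We estimate their contributions, in the original variables, in three cases.

*Case 1: $|\psi|>\lambda$ throughout $B_{2\rho}(x_i)$.* On this ball $\tilde p$ has one sign and $|\tilde p|>M\alpha$. By (4.4), $\tilde z$ is constant there. Since $|h|/r\le\rho$, the contribution is zero.

*Case 2: $|\psi|<5\lambda$ throughout $B_{2\rho}(x_i)$.* Let $\psi_i$ be the smooth part of $p$ at $(x_0+rx_i,\rho r)$. Then $\|\psi_i\|_{L^\infty(B_2)}\le7\lambda$. All derivatives of $\psi_i$ are uniformly bounded, so interpolation between $C^0$ and $C^k$, with $k$ large, gives
$$\|\psi_i\|_{C^3(B_2)}\lesssim\lambda^{1-\eta/2}\le\lambda|h|^{-\eta}.$$
Moreover $\lambda\lesssim\rho^{-2}((\rho r)^{4s}+\alpha)$. By (4.6), all balls of this kind together contribute at most
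$$C\rho^{-n}\,|h|(\rho r)^{n-1}\,\rho^{-2}|h|^{-\eta}=C|h|\,r^{n-1}|h|^{-4\eta}.$$

*Case 3: $B_{2\rho}(x_i)$ contains a point where $|\psi|\le\lambda$ and a point where $|\psi|\ge5\lambda$.* We count these balls. Put $\ell=|h|^{\eta^2}\ge\rho$, and cover $B_{1/2}$ by $O(\ell^{-n})$ balls $B_\ell(\xi)$ centered in $B_{1/2}$. Fix an integer $k\ge2/\eta^2$, and let $P_\xi$ be the Taylor polynomial of $\psi$ at $\xi$ of degree $k$. For small $|h|$,
$$|\psi-P_\xi|\le C\ell^{k+1}\le|h|^2\le\lambda\qquad\text{on }B_{3\ell}(\xi).$$
If $x_i\in B_\ell(\xi)$ is in Case 3, then $P_\xi$ is nonconstant and $B_{2\rho}(x_i)$ meets $\{P_\xi^2=9\lambda^2\}$. By (4.14), there are $O((\ell/\rho)^{n-1})$ such points $x_i$. So Case 3 comprises $O(\ell^{-1}\rho^{1-n})$ balls. Each contributes at most $|h|(\rho r)^{n-1}\Phi(\rho r)$. This proves (4.15).

For $|h|\le r\le|h|/\rho$, the boundedness of $z$ gives $\Phi(r)\lesssim|h|^{-\eta}$. This range is reached after at most $1/\eta$ applications of (4.15). Hence
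$$\Phi(r)\lesssim|h|^{-5\eta}\qquad\text{for }|h|\le r\le r_0.$$

Since $\Omega$ is Lipschitz, each layer $\{6r\le d<12r\}$ is covered by $O(r^{1-n})$ balls of radius $r/2$ centered in it. Sum over $r=2^{-j}r_0\ge|h|$, and cover $\{d\ge6r_0\}$ by finitely many balls of radius $r_0/2$. The rest of the support of $\delta_hz$ has measure $O(|h|)$. Thus $\|\delta_hz\|_{L^1}\lesssim|h|^{1-5\eta}|\log|h||$. Since $\eta$ is arbitrary, the proof is complete. ∎

**Theorem 4.4** (regularity for $s>\frac12$). *Let $\frac12<s<1$, let $\Omega$ be a bounded Lipschitz domain, and assume* (A)–(C). *There is $\theta=\theta(n,s)\in(0,\frac12)$ such that the stationary controls for all $\alpha\in[0,1]$ form a bounded subset of $H^\theta(\mathbb R^n)$.*

*Proof.* Cover $\{d\ge6r\}$ by $O(r^{-n})$ balls and use (4.7). For $|h|\le r\le r_0$,
$$\|\delta_hz\|_{L^1}\lesssim(r^{-4s-\beta}|h|^\beta)^\gamma+r.$$
With $r=|h|^{\beta/(8s+2\beta)}$, both terms are positive powers of $|h|$. The boundedness of $z$ gives the claim. ∎

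### 4.4. Failure of bounded variation for $s>\frac12$

For ordinary differential equations, optimal controls of infinite variation are known from Fuller's problem [13]. The example below uses a different mechanism. When $4s>2$, a thin layer of the control has a small effect on the adjoint state in $C^2$.

**Theorem 4.5** (a counterexample). *Let $\frac12<s<1$ and let $\Omega$ be any bounded Lipschitz domain. Take $a=0$, $[\mathfrak a,\mathfrak b]=[0,1]$, and $\alpha=0$. There is a target $u_d$ such that $L=\frac12(u-u_d)^2$ satisf* (C) *and the unique optimal control does not belong to $BV_{\rm loc}(\Omega)$.*

*Proof.* For $0<t<\frac18$, let $E=\{x:||x|-1|<t\}$. Take a radial $\chi_1\in C_0^\infty$ equal to one on $B_3$, and define the radial function
$$v=I(\chi_1I1_E).$$
Let $t\downarrow0$. Then $I1_E$ and $v$ tend to zero uniformly. By Lemma 2.1, all their derivatives tend to zero uniformly on $\{||x|-1|\ge\frac14\}$. Two applications of that lemma also give $v\to0$ in $H^{4s,\mathfrak r}_{\rm loc}$ for every finite $\mathfrak r$. Since $4s>2$, it follows that $\eta:=\|v\|_{C^2(B_2)}\to0$.

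Let $\ell(|x|)$ be the affine function of $|x|$ that agrees with $v$ at $|x|=1\pm t$. Its coefficients are $O(\eta)$. Take $\chi\in C_0^\infty(\{\frac12<|x|<2\})$ with $0\le\chi\le1$ and $\chi=1$ on $\{||x|-1|\le\frac14\}$. Set
$$p^t=\chi\,\big[v-\ell(|x|)+\eta\big((|x|-1)^2-t^2\big)\big].$$
The bracket is strictly convex in $|x|$ on $(\frac12,2)$ and vanishes at $1\pm t$. Therefore $p^t<0$ on $E$ and $p^t\ge0$ elsewhere. Also $p^t\to0$ in $C^2$.

The difference $p^t-v$ tends to zero in every $C^j(\mathbb R^n)$, and $Av=\chi_1I1_E$. Hence $\omega^t=I1_E-Ap^t$ tends to zero in every $C^j(\mathbb R^n)$.

Choose disjoint balls $B_{2r_k}(x_k)$ in a compact subset of $\Omega$ with $\sum r_k^{n-1}=\infty$. Define
$$p_k=r_k^{4s}\,p^{t_k}\Big(\frac{\cdot-x_k}{r_k}\Big),\qquad\omega_k=r_k^{2s}\,\omega^{t_k}\Big(\frac{\cdot-x_k}{r_k}\Big),$$
with $t_k$ so small that $\|p_k\|_{C^2}+\|\omega_k\|_{C^k}\le2^{-k}$. Let $p=\sum p_k$, and let $z$ be the indicator of the union of the corresponding shells. Then $Iz-Ap=\sum\omega_k$ is smooth with bounded derivatives.

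Put $u=\mathcal Sz$ and
$$u_d=u-Ap=(u-Iz)+\sum\omega_k.$$
The function $u-Iz$ is bounded and $A(u-Iz)=0$ in $\Omega$. Lemma 2.1 and scaling give $|D^ju_d|\lesssim d^{-j}$.

By construction, (4.1) and (4.2) hold. Since $j_0$ is strictly convex, $z$ is its unique minimizer. The variation of $z$ on a compact subset of $\Omega$ is at least $c\sum r_k^{n-1}=\infty$. ∎

## 5. Error estimates

In this section $\|\cdot\|$ and $(\cdot,\cdot)$ denote the norm and inner product of $L^2(\Omega)$.

### 5.1. The regularization error

Let $\bar z\in\mathbb Z_{ad}$ and $\bar u=\mathcal S\bar z$. We assume *quadratic growth in the state*: there are $\kappa,\varrho>0$ such that
$$j_0(z)\ge j_0(\bar z)+\tfrac\kappa2\|\mathcal Sz-\bar u\|^2\qquad\forall z\in\mathbb Z_{ad}\text{ with }\|z-\bar z\|\le\varrho. \tag{5.1}$$
For local operators, this is the conclusion of the second order condition of Casas [7]; see also [12, 21]. It allows singular controls. If $a$ is affine in $u$, then (B) implies (5.1) at the unique minimizer, with $\kappa=c_0$ and arbitrary $\varrho$.

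For $\alpha\in(0,1]$, let $z_\alpha$ minimize $j_\alpha$ over $\{z\in\mathbb Z_{ad}:\|z-\bar z\|\le\varrho\}$, and let $u_\alpha=\mathcal Sz_\alpha$. If $a$ is affine in $u$, we take $\varrho$ large, so that $z_\alpha$ is the unique global minimizer.

**Theorem 5.1** (regularization error). *Assume* (A)–(C) *and* (5.1). *For every $\epsilon>0$,*
$$\begin{aligned}
\|z_\alpha-\bar z\|&\lesssim\alpha^{\frac1{1+4s}-\epsilon},&\qquad\|u_\alpha-\bar u\|&\lesssim\alpha,&\qquad&0<s<\tfrac14,\\
\|z_\alpha-\bar z\|&\lesssim\alpha^{\frac1{8s}-\epsilon},&\|u_\alpha-\bar u\|&\lesssim\alpha^{\frac12+\frac1{8s}-\epsilon},&&\tfrac14\le s\le\tfrac12,\\
\|z_\alpha-\bar z\|&\lesssim\alpha^{\frac\theta{4s}},&\|u_\alpha-\bar u\|&\lesssim\alpha^{\frac12+\frac\theta{4s}},&&\tfrac12<s<1.
\end{aligned}$$
*In the last line, $\theta$ is the exponent of Theorem 4.4. For small $\alpha$, $z_\alpha$ is a local minimizer of $j_\alpha$ on $\mathbb Z_{ad}$.*

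*Proof.* Write $e_z=z_\alpha-\bar z$ and $e_u=u_\alpha-\bar u$. From $j_\alpha(z_\alpha)\le j_\alpha(\bar z)$ and (5.1) we get the usual inequality
$$\kappa\|e_u\|^2+\alpha\|e_z\|^2\le-2\alpha(\bar z,e_z). \tag{5.2}$$
The state equations give
$$|(e_z,\varphi)|\lesssim\|e_u\|\,\|\varphi\|_{H^{2s}}\qquad\forall\varphi\in C_0^\infty(\Omega). \tag{5.3}$$

Let $f$ vanish outside $\Omega$ and be bounded in $L^\infty\cap H^\theta$, with $\theta<\frac12$. For $r\in(0,1]$, put $f_r=(f1_{\{d>2r\}})*\varphi_r\in C_0^\infty(\Omega)$, where $\varphi_r$ is a mollifier supported in $B_r$. Since $\|f1_{\{d\le2r\}}\|\lesssim r^{1/2}$,
$$\|f-f_r\|\lesssim r^\theta,\qquad\|f_r\|_{H^{2s}}\lesssim r^{-2s}\|f\|,\qquad\|f_r\|_{H^{2s}}\lesssim r^{\theta-2s}\ \text{ if }\theta\le2s. \tag{5.4}$$

By (5.1), $\bar z$ is stationary for $\alpha=0$. Take $\theta=2s$ if $s<\frac14$, any $\theta<\frac12$ if $\frac14\le s\le\frac12$, and the exponent of Theorem 4.4 if $s>\frac12$. Theorems 4.3 and 4.4 allow us to use (5.4) with $f=\bar z$. Choosing $r=\alpha^{1/(4s)}$ and using (5.3), we obtain
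$$\alpha|(\bar z,e_z)|\lesssim\alpha^{\frac12+\frac\theta{4s}}\big(\alpha^{1/2}\|e_z\|+\|e_u\|\big).$$
With (5.2), this gives $\|e_u\|+\alpha^{1/2}\|e_z\|\lesssim\alpha^{1/2+\theta/(4s)}$. All stated bounds follow, except the control bound for $s<\frac14$. In particular $\|e_z\|<\varrho$ for small $\alpha$, so $z_\alpha$ is a local minimizer.

Now let $s<\frac14$ and let $\alpha$ be small. By Theorem 4.3, $e_z$ is uniformly bounded in $H^\theta$ for every $\theta<\frac12$. Applying (5.3) and (5.4) to $f=e_z$ yields
$$\|e_z\|\lesssim r^\theta+r^{-2s}\|e_u\|\lesssim r^\theta+r^{-2s}\alpha.$$
Choose $r=\alpha^{1/(\theta+2s)}$ and take $\theta$ close to $\frac12$. ∎

**Remark 5.2** (source condition). For $s<\frac14$, Theorem 4.3 gives $\bar z\in H^{2s}(\mathbb R^n)$. Hence $\bar z=\mathcal S'(\bar z)^*w$ with $w=A\bar z+\partial_ua(\cdot,\bar u)\bar z\in L^2(\Omega)$. In this range, the classical source condition is a consequence of optimality.

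### 5.2. Optimality of the exponents

**Proposition 5.3** (lower bounds). *Let $s\le\frac12$, $a\equiv1$, $L=\frac12u^2$, and $[\mathfrak a,\mathfrak b]=[0,2]$, so that $\bar z=1$ and $\bar u=0$. On every bounded Lipschitz domain, the following hold as $\alpha\downarrow0$.*

1. *The controls $z_\alpha$ are unbounded in $H^t(\Omega)$ for every $t>\frac12$.*
2. *$\|u_\alpha-\bar u\|\gtrsim\alpha$.*
3. *If $s>\frac14$, then $\|z_\alpha-\bar z\|\gtrsim\alpha^{\frac1{8s}+\epsilon}$ and $\|u_\alpha-\bar u\|\gtrsim\alpha^{\frac12+\frac1{8s}+\epsilon}$ for every $\epsilon>0$.*

*Proof.* We have $z_\alpha=\Pi_{[0,2]}(-p_\alpha/\alpha)$, where $Ap_\alpha=u_\alpha$ in $\Omega$. Theorem 4.3 and two applications of Proposition 2.3 show that $p_\alpha$, and hence $z_\alpha$, belongs to $H^{t'}(\mathbb R^n)$ for some $t'\in(\frac12,1)$. So $z_\alpha$ has zero trace on $\partial\Omega$. Since $z_\alpha\to1$ in $L^2(\Omega)$, the first assertion follows. The second follows from $\|z_\alpha\|\le\|p_\alpha\|/\alpha\lesssim\|u_\alpha\|/\alpha$.

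For the third, Proposition 2.3 and the fractional Poincaré inequality in a boundary layer give $\|p_\alpha\|_{L^2(\Omega\cap\{d<\rho\})}\lesssim\rho^{2s-\eta}\|u_\alpha\|$ for small $\eta>0$. Thus, for small $\rho$,
$$\rho^{1/2}\lesssim\|z_\alpha-1\|+\rho^{2s-\eta}\alpha^{-1}\|u_\alpha\|. \tag{5.5}$$
Take $\rho=\alpha^{1/(4s)+\mu}$ with $|\mu|$ small, and choose $\eta$ and the loss in Theorem 5.1 much smaller than $|\mu|$.

If $\mu>0$, the last term in (5.5) is $o(\rho^{1/2})$ by Theorem 5.1, because $2s>\frac12$. This gives the lower bound for the control. If $\mu<0$, the first term on the right is $o(\rho^{1/2})$, which gives the lower bound for the state. ∎

### 5.3. The variational discretization approach

Let $\Omega$ be a Lipschitz polytope, $a=0$, and $L=\frac12(u-u_d)^2$. Let $\mathscr T$ belong to a shape regular family of conforming simplicial meshes, and let $h_{\mathscr T}\le1$ be its mesh size. Denote by $\mathcal S_{\mathscr T}$ the Galerkin approximation of $\mathcal S$ by continuous piecewise linear functions vanishing on $\partial\Omega$. Following Hinze [14], let $z_{\alpha,\mathscr T}$ minimize $J_\alpha(\mathcal S_{\mathscr T}z,z)$ over $\mathbb Z_{ad}$. Let $\bar z$ be the minimizer of $j_0$.

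**Corollary 5.4** (finite element error). *In this setting, assume* (C) *and $s\le\frac12$. Put $\nu=1/(1+4s)$ if $s\le\frac14$, and $\nu=1/(8s)$ otherwise. For $\alpha\in(0,1]$ and $\epsilon>0$,*
$$\|\bar z-z_{\alpha,\mathscr T}\|\lesssim\alpha^{\nu-\epsilon}+\alpha^{-1}h_{\mathscr T}^{s+1/2-\epsilon}.$$
*In particular, the choice $\alpha=h_{\mathscr T}^{(s+1/2)/(1+\nu)}$ gives*
$$\|\bar z-z_{\alpha,\mathscr T}\|\lesssim h_{\mathscr T}^{\frac14-\epsilon}\quad\text{if }s\le\tfrac14,\qquad\|\bar z-z_{\alpha,\mathscr T}\|\lesssim h_{\mathscr T}^{\frac{2s+1}{2+16s}-\epsilon}\quad\text{if }\tfrac14<s\le\tfrac12.$$

*Proof.* Proposition 2.3, Scott–Zhang interpolation, and duality, as in [4, section 3], give
$$\|(\mathcal S-\mathcal S_{\mathscr T})f\|\lesssim h_{\mathscr T}^{s+1/2-\epsilon}\|f\|_{H^{1/2-s}(\Omega)}.$$
By Theorem 4.3, $z_\alpha$ is bounded in $H^{1/2-s}(\Omega)$ uniformly in $\alpha$, and by Proposition 2.3 so is $u_\alpha$. The target lies in the same space, because it is bounded and $|\nabla u_d|\lesssim d^{-1}$.

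Let $e=z_{\alpha,\mathscr T}-z_\alpha$. Adding the continuous and semidiscrete variational inequalities, we obtain
$$\alpha\|e\|^2+\|\mathcal S_{\mathscr T}e\|^2\le\big((\mathcal S-\mathcal S_{\mathscr T})(u_\alpha-u_d)+\mathcal S_{\mathscr T}(\mathcal S-\mathcal S_{\mathscr T})z_\alpha,\ e\big).$$
Hence $\alpha\|e\|\lesssim h_{\mathscr T}^{s+1/2-\epsilon}$. Theorem 5.1 completes the proof. ∎

**Remark 5.5** (what remains open). We do not know whether the $H^{1/2-\epsilon}$ bound persists for $s>\frac12$; Theorem 4.5 excludes only the $BV$ bound. We have also not shown that the control rate of Theorem 5.1 is optimal for $s\le\frac14$, or that the rates of Corollary 5.4 are optimal. For bang-bang solutions of local problems that satisfy a measure condition, finite element estimates are given in [8, 11, 15].
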